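# Nearly Optimal Elimination Sets for Parametric Linear Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Elimination by test points solves a parametric system of $m$ linear inequalities in $n$ variables by listing points, rational in the parameters, one of which is a solution whenever a solution exists. We ask how short this list can be when all coefficients are parameters. For $m\ge2$ put $\nu=\min(n,\lfloor m/2\rfloor)$ and $L=\binom m\nu/(\nu+1)$. We prove that $L$ test points are necessary, whatever their degrees, and that $O(L\log^3m)$ suffice. If $m$ is polynomially bounded in $n$, then $O(L\log m)$ suffice, which is a vanishing fraction of the $\binom m\nu$ obtained by testing all bases. The upper bounds rest on a filling inequality for small simplicial cycles. They are probabilistic existence results, and they concern the number of test points rather than their size.

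## 1 Introduction

A feasible system $Ax\ge b$ whose $(m\times n)$-matrix has rank $n$ is satisfied by one of its at most $\binom mn$ basic solutions. By Cramer's rule these are rational functions of the coefficients. This is the oldest example of an *elimination set*: a finite list of parametric points that can replace an existential quantifier.

Such lists were made into a quantifier elimination method in [Weispfenning 1] and [Loos & Weispfenning], and applied to optimization in [Weispfenning 2]. The algorithm LINOPTPAR of the last paper admits parameters in all coefficients and produces at most $(m+1)^n$ test points. Reducing the number of cases has remained a concern of the subject (compare [Košta & Sturm], [Nalbach et al.]).

Less is known in the other direction. [Weispfenning 2] gives exponential lower bounds for describing an optimal value, and for feasibility in the presence of quadratic constraints. Neither says how many test points a system of linear inequalities needs. The question is not settled by counting cases, because a rational test point need not be a vertex and may do the work of several vertices (see Example 1).

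The purpose of this paper is to determine the least possible number of test points up to a polylogarithmic factor. For $m\ge2n$ the answer is, up to this factor, $\binom mn/(n+1)$. We know of no earlier lower bound for arbitrary rational test points in this problem. Nor do we know an earlier upper bound that improves on the number of bases by an unbounded factor.

The upper bound comes from a statement about linear programming that involves no parameters. Suppose $n<M\le n^d$ with $d$ fixed. Then there is a list containing a fraction $O(\log n/n)$ of the $n$-subsets of $\{1,\dots,M\}$ such that *every* system of $M$ inequalities with a non-empty bounded solution set in $\mathbf R^n$ has a feasible basis in the list.

A list with this property for simplices alone is a Turán system. For these, density $O(\log n/n)$ is classical (see [Frankl & Rödl]), and [Pikhurko] obtained $O(1/n)$. For all polytopes we have the Turán problem for polytopal spheres. It was studied for fixed $n$ and $M\to\infty$ in [Sós, Erdős & Brown] and [Newman & Pavelka], and in that range the density of the list tends to $1$. Like the latter paper we use random choice followed by alteration. The new ingredient is a short encoding of high-dimensional polytopes with few facets.

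The paper is organized as follows:

- Section 2 fixes the notation and states the main theorem.
- Section 3 proves the lower bound.
- Section 4 proves the filling inequality, and section 5 derives the sparse lists of bases from it.
- Section 6 turns these lists into elimination sets valid for all parameter values.
- Section 7 compares two ways of treating an objective function, and section 8 contains examples.

## 2 Elimination sets for parametric data

A **term** is an expression formed from parameters $\underline u$ and real constants by addition, subtraction, multiplication and inversion. As in [Weispfenning 2], section 4, we put $0^{-1}=0$, so that terms are defined everywhere. A **test point** is an $n$-tuple of terms.

A **parametric system** consists of constraints $a_ix\ge b_i$ $(1\le i\le m)$ in $x\in\mathbf R^n$, where $b_i$ and the entries of the row $a_i$ are terms. A finite set $E$ of test points is an **elimination set** for the system if, for every real value of $\underline u$ for which the system is feasible, some $t(\underline u)$ with $t\in E$ is a solution.

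In the **generic system** all $m(n+1)$ coefficients are independent parameters. Let $N(m,n)$ be the least size of an elimination set for it. By substitution, every parametric system with $m$ constraints and at most $n$ variables has an elimination set of size at most $N(m,n)$.

**Theorem 2.1 (Number of test points)** *Let $m\ge2$, $n\ge1$, and put*

$$\nu=\min(n,\lfloor m/2\rfloor),\qquad L=\frac1{\nu+1}\binom m\nu .$$

1. $L\le N(m,n)\le\binom m\nu$.
2. $N(m,n)\le\kappa\,L\ln^3m$, *where $\kappa$ is an absolute constant.*
3. *If $m\le n^d$, then $N(m,n)\le\kappa_d\,L\ln m$, where $\kappa_d$ depends only on $d$.*

The proof is completed in section 6.

## 3 A lower bound for arbitrary test points

We multiply each constraint of a fixed system by its own parameter. The signs of the parameters then select a cell of a hyperplane arrangement. The first lemma says that test points lose sight of these signs in a suitable limit. This is an elementary form of the fan argument of real algebraic geometry (see [Andradas et al.]).

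**Lemma 3.1** *Let $E$ be a finite set of test points in $u_1,\dots,u_m$. There are positive integers $w_1,\dots,w_m$ and points $\hat t\in\mathbf P^n(\mathbf R)$, $t\in E$, such that for every $s\in\{\pm1\}^m$*

$$\bigl(1:t(s_1\epsilon^{w_1},\dots,s_m\epsilon^{w_m})\bigr)\longrightarrow\hat t\qquad(\epsilon\to0^+).$$

**Proof.** By induction on its construction, every term agrees with a rational function outside the zero set of a non-zero polynomial. So for each $t\in E$ there is a polynomial vector $p=(p_0,\dots,p_n)$ with $p_0\neq0$ such that $t=(p_1/p_0,\dots,p_n/p_0)$ wherever $p_0$ does not vanish.

Let the integer $D\geq 2$ exceed all degrees occurring, and put $w_i=D^i$. Then distinct monomials $\underline u^\alpha$ occurring have distinct weights $\sum w_i\alpha_i$. In particular, $p_0$ does not vanish on the given curves for small $\epsilon>0$.

Write $p=\sum c_\alpha\underline u^\alpha$ with $c_\alpha\in\mathbf R^{n+1}$, and take $\alpha$ of least weight with $c_\alpha\ne0$. Along each of the curves, $p/\underline u^\alpha$ tends to $c_\alpha$. Let $\hat t$ be the projective point of $c_\alpha$. $\square$

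Next we need many cells with disjoint closures. We perturb the dual of the orchard configuration on a rational acnodal curve (see [Lin & Swanepoel], and [Füredi & Palásti] for related line arrangements). The count by residue classes is that of [Graham & Sloane].

**Lemma 3.2** *Let $1\le n\le m$. There are rational linear forms $h_1,\dots,h_m$ in $\xi=(\xi_0,\dots,\xi_n)$ and at least $\binom mn/(n+1)$ sign vectors $s$ such that the cones*

$$C_s=\{\,\xi\mid \xi_0\ge0,\ s_jh_j(\xi)\ge0\ \ (1\le j\le m)\,\}$$

*have non-empty interiors and pairwise disjoint images in $\mathbf P^n(\mathbf R)$.*

**Proof.** Put $M=m+1$ and $\theta_j=\pi j/M$ for $0\le j\le m$. For some integer $\rho$, the family $\mathcal X$ of $(n+1)$-subsets of $\{0,\dots,m\}$ with sum $\equiv\rho\pmod M$ has at least $\binom M{n+1}/M=\binom mn/(n+1)$ members.

Consider the $(n+2)$-dimensional space of real forms $f$ of degree $n+1$ in $\cos\theta,\sin\theta$. Let $\gamma(f)$ be $(2\mathrm i)^{n+1}$ times the coefficient of $e^{\mathrm i(n+1)\theta}$ in $f$. Then

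$$\gamma\Bigl(\prod_{j=0}^n\sin(\theta-\psi_j)\Bigr)=e^{-\mathrm i(\psi_0+\dots+\psi_n)}.\tag{1}$$

So $\gamma$ is a real-linear map onto $\mathbf C$, and $Z=\{f\mid\gamma(f)\in\mathbf Re^{-\mathrm i\pi\rho/M}\}$ has dimension $n+1$. Define linear forms on $Z$ by $h_j(f)=f(\theta_j)$. By (1), $h_0\neq0$, so we can choose coordinates on $Z$ with $h_0=\xi_0$.

For $X\in\mathcal X$ the function $f_X=\prod_{j\in X}\sin(\theta-\theta_j)$ lies in $Z$, and $h_j(f_X)=0$ iff $j\in X$. Hence the $f_X$ define distinct projective points.

Let $l\in X$, and suppose $0\neq f\in Z$ vanishes at $\theta_j$ for all $j\in X\setminus\{l\}$. Then $f$ is a multiple of $\sin(\theta-\psi)\prod_{j\in X\setminus\{l\}}\sin(\theta-\theta_j)$ for some $\psi$, and (1) forces $\psi\equiv\theta_l\pmod\pi$. So any $n$ of the forms $h_j$, $j\in X$, are independent, with common kernel $\mathbf Rf_X$.

Now replace $h_1,\dots,h_m$ by nearby rational forms such that any $n+1$ of $h_0,\dots,h_m$ are independent. The common kernel of the $h_j$, $j\in X\setminus\{l\}$, is then spanned by a vector $f_{X,l}$ close to $f_X$. Up to non-zero factors these $n+1$ vectors form the basis dual to $(h_j)_{j\in X}$. So they generate a full-dimensional cone given by inequalities $s_jh_j\ge0$, $j\in X$.

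For $j\notin X$ the form $h_j$ has one and the same sign $s_j\neq0$ on all the generators. After negating the cone if necessary we have $s_0=1$, and the cone is $C_s$. Its projective image lies close to the point of $f_X$. For a sufficiently small perturbation these images are therefore disjoint. $\square$

**Theorem 3.3 (Lower bound)** *For $1\le n\le m$ there are rational $a_i,b_i$ such that every elimination set for*

$$u_i\,(a_ix-b_i)\ge0\qquad(1\le i\le m)$$

*has at least $\binom mn/(n+1)$ elements.*

**Proof.** Put $a_ix-b_i=h_i(1,x)$, and let $s$ be one of the sign vectors of Lemma 3.2. If $\operatorname{sgn}u_i=s_i$ for all $i$, the system says $(1,x)\in C_s$. It is feasible, since interior points of $C_s$ have $\xi_0>0$.

Let $E$ be an elimination set. Along the curve of Lemma 3.1, some fixed $t\in E$ is a solution for a sequence of values $\epsilon\to0^+$. The projective image of $C_s$ is closed, so it contains $\hat t$. The images are disjoint and $\hat t$ does not depend on $s$. Hence different $s$ require different $t$. $\square$

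**Remarks**

(i) Infinite and infinitesimal constants do not help. Suppose the constants lie in an ordered extension field of $\mathbf R$, in which the constraints are then evaluated. Divide $p$ by a coefficient of largest absolute value and take standard parts, obtaining a real polynomial vector $\bar p\ne0$. For real $\underline u$ with signs $s$ and $p_0(\underline u)\neq0$, a solution $t(\underline u)$ gives $\bar p(\underline u)\in C_s\cup-C_s$. The proof then applies to $\bar p$.

(ii) The same bound holds for the number of leaves of any computation tree with rational operations and arbitrary branching conditions that outputs a solution whenever there is one. Indeed, the outputs at the leaves form an elimination set.

## 4 Fillings of small cycles

A **chain** is a family $z$ of subsets of equal size of a finite set. Chains are added by symmetric difference. If $z$ consists of $n$-sets, its **boundary** $\partial z$ consists of the $(n-1)$-sets contained in an odd number of members of $z$. We have $\partial\partial=0$, and we call $z$ a **cycle** if $\partial z=0$.

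Coning from a suitable point shows that a cycle $z$ of $n$-sets on $n+k$ points is the boundary of a chain with at most $k|z|/(n+k)$ members. After complementation this is the expansion inequality of [Meshulam & Wallach] and [Gromov]. It gains a factor of order $n$ only if $k$ is bounded. We obtain such a gain on any number of points, provided the cycle is small.

**Theorem 4.1 (Filling inequality)** *Let $\lambda\ge2$, $K\ge1$ and $n\ge1024\,K^3\lambda\ln\lambda$. Every cycle $z$ of $n$-sets with $|z|\le\lambda^K$ is the boundary of a chain $y$ with*

$$|y|\le\frac{8K}{n}\,|z| .$$

**Proof.** We use induction on $|z|$, the case $z=0$ being trivial. For $z\ne0$ it suffices to find a chain $y'$ and a number $g\ge1$ with

$$|y'|\le4Kg/n,\qquad|z+\partial y'|\le|z|-g/2.\tag{2}$$

For then the induction hypothesis applies to the cycle $z+\partial y'$, and adding $y'$ to its filling gives the assertion. We find $y'$ by coning off a part of $z$ that lives on few points.

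*Step 1: prescribing elements.* Put $\eta=1/(32K\lambda)$ and $z_R=\{B\in z\mid R\subseteq B\}$. Among the sets $R$ with $z_R\ne\emptyset$ choose one minimizing $|z_R|(1+\eta)^{|R|}$. Comparison with the empty set gives $(1+\eta)^{|R|}\le\lambda^K$, so

$$|R|\le\frac{2K\ln\lambda}{\eta}=64K^2\lambda\ln\lambda\le\frac n{16K}.\tag{3}$$

Let $W$ be the union of the members of $z_R$. By minimality, every $w\in W$ lies in at least $|z_R|/(1+\eta)$ of them. Counting incidences gives $|W|\le(1+\eta)n$.

*Step 2: excluding elements.* For $U\subseteq W$ let $g(U)$ be the number of members of $z_R$ contained in $U$. Choose $U$ maximizing $g(U)\lambda^{-|U|}$. (This is the usual way of extracting a spread subfamily, applied to complements; compare [Alweiss et al.].) Put $g=g(U)$ and $k=|U|-n$.

Comparison with a member of $z_R$ gives $g\ge\lambda^k>0$. Hence $R\subseteq U$ and $0\le k\le K$. Put

$$z'=\{B\in z_R\mid B\subseteq U\},\qquad z''=\{B\in z_R\mid |B\setminus U|=1\}.$$

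Then $|z'|=g$. By maximality $g(U\cup\{w\})\le\lambda g$ for $w\in W\setminus U$, and so

$$|z''|\le\eta n\lambda g=\frac{ng}{32K}.\tag{4}$$

*Step 3: coning.* For $v\in U\setminus R$ put

$$y_v=\{B\cup\{v\}\mid B\in z',\ v\notin B\},\qquad e_v=|\{B\in z''\mid v\notin B\}|.$$

We claim that

$$|z'+\partial y_v|\le|R|\,|y_v|+e_v.\tag{5}$$

Every member of $z'+\partial y_v$ is an $n$-set $F\subseteq U$. We distinguish three cases.

1. $v\notin F$. Then $F\in\partial y_v$ iff $F\in z'$, so $F$ does not occur in the sum.
2. $v\in F$ and $R\not\subseteq F$. If $F$ occurs, it arises from a member of $y_v$ by deleting an element of $R$. There are at most $|R||y_v|$ such sets.
3. $v\in F$ and $R\subseteq F$. Put $G=F\setminus\{v\}$. Then $F$ occurs iff an odd number of members of $z'$ contain $G$. Since $R\subseteq G\subseteq U$, all members of $z$ containing $G$ lie in $z'\cup z''$. Their number is even, because $z$ is a cycle. So if $F$ occurs, some $B\in z''$ contains $G$. Then $v\notin B$ and $F=(B\cap U)\cup\{v\}$. There are at most $e_v$ such sets.

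This proves (5).

By (3), $|U\setminus R|\ge n/2$. A member of $z'$ omits $k\le K$ elements of $U\setminus R$, and a member of $z''$ omits $k+1\le2K$. So the average of $|y_v|$ is at most $2Kg/n$, and by (4) the average of $e_v$ is at most $g/8$. Each quantity exceeds twice its bound for fewer than half of the $v$. Hence some $v$ satisfies

$$|y_v|\le4Kg/n,\qquad e_v\le g/4 .$$

By (3) and (5), $|z'+\partial y_v|\le g/2$. Since $|z+z'|=|z|-g$, the chain $y'=y_v$ satisfies (2). $\square$

## 5 Sparse lists of bases

Fix a set of $M$ labels and let $1\le n<M$. Give the vertices of a simplicial $n$-polytope distinct labels, not necessarily using all labels. The label sets of its facets form a family $\Sigma$ of $n$-sets, which we call **polytopal**. An **$(M,n)$-transversal** is a family of $n$-sets having a member in common with every polytopal family. Let $T(M,n)$ be the least size of a transversal.

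Every polytope has a facet avoiding a given vertex. So the $n$-sets avoiding a fixed label form a transversal, and

$$T(M,n)\le\binom{M-1}n.\tag{6}$$

**Lemma 5.1** *Suppose $M$ real constraints $a_ix\ge b_i$ define a non-empty bounded set $\Pi\subseteq\mathbf R^n$. Then every $(M,n)$-transversal contains a set $B$ such that the matrix $A_B$ with rows $a_i$, $i\in B$, is invertible and $A_B^{-1}b_B\in\Pi$.*

**Proof.** Number the constraints $1,\dots,M$ and replace $b_i$ by $b_i-\epsilon^i$ with $\epsilon>0$. The resulting polyhedron $\Pi_\epsilon$ has the same recession cone as $\Pi$ and contains a neighbourhood of $\Pi$. So it is an $n$-polytope.

Any $n+1$ rows satisfy a non-trivial relation $\sum\mu_ia_i=0$, and $\sum\mu_i(b_i-\epsilon^i)$ is a non-zero polynomial in $\epsilon$. Hence, for small $\epsilon$, exactly $n$ constraints are tight at each vertex, and they are independent. Thus $\Pi_\epsilon$ is simple, and by polarity the tight sets form a polytopal family.

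Some fixed $B$ in the transversal is therefore a tight set for a sequence $\epsilon\to0^+$. The corresponding vertices converge to $A_B^{-1}b_B$, which lies in $\Pi$. $\square$

We use one published estimate. By [Goodman & Pollack], there are at most $v^{n(n+1)v}$ combinatorially distinct labelled simplicial $n$-polytopes with $v$ vertices. So the number of polytopal families is at most

$$2^M\,M^{n(n+1)M}\le\exp(M^4).\tag{7}$$

**Theorem 5.2 (Sparse transversals)** *Let $n<M$, $2\le\lambda\le M$ and $K=5\ln M/\ln\lambda$. If $n\ge1024\,K^3\lambda\ln\lambda$, then*

$$T(M,n)\le\frac{41\,K\ln M}{n}\binom Mn .$$

**Proof.** Select each $n$-set independently with probability

$$p=\frac{40K\ln M}n=\frac{8K^2\ln\lambda}n .$$

The hypotheses give $2/M\le p\le1$. Call a polytopal family $\Sigma$ *missed* if none of its members is selected. This has probability at most $e^{-p|\Sigma|}$. Adding one member of each missed family to the selection yields a transversal.

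By (7), the expected number of missed families with $|\Sigma|>M^5$ is at most $\exp(M^4-2M^4)\le1$.

Now let $|\Sigma|\le M^5=\lambda^K$. Each ridge of a polytope lies in exactly two facets, and the facets are connected through ridges. So $\Sigma$ is a cycle, and it contains no other non-zero cycle. By Theorem 4.1, $\Sigma=\partial y$ with $|y|\le8K|\Sigma|/n$.

Call two $(n+1)$-sets adjacent if they share $n$ elements. The boundaries of the connected components of $y$ are disjoint cycles with union $\Sigma$, so one of them equals $\Sigma$. We may therefore assume that $y$ is connected. If $|y|=j$, then $|\Sigma|\ge nj/(8K)$, and $\Sigma$ is missed with probability at most $M^{-5j}$.

A connected chain with $j$ members is described by a walk of $2(j-1)$ steps around a spanning tree. Each step has at most $M^2$ possibilities. So there are at most $\binom M{n+1}M^{4(j-1)}$ such chains. Since $y$ determines $\Sigma$, the expected number of missed families with $|\Sigma|\le M^5$ is at most

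$$\binom M{n+1}\sum_{j\ge1}M^{4(j-1)-5j}\le M^{-3}\binom Mn .$$

The expected size of the transversal is thus at most $(p+M^{-3})\binom Mn+1\le(p+2/n)\binom Mn$. As $K\ln M\ge2$, the assertion follows. $\square$

**Corollary 5.3** *Let $1\le n<M$.*

1. $T(M,n)=O\bigl(\frac{\ln^3M}n\binom Mn\bigr)$, *with an absolute constant.*
2. *If $M\le n^d$, then $T(M,n)=O\bigl(\frac{\ln M}n\binom Mn\bigr)$, with a constant depending only on $d$.*

**Proof.** For 1, take $\lambda=2$, so that $K=5\log_2M$. Either Theorem 5.2 applies, or $n=O(\ln^3M)$ and the assertion is trivial.

For 2, take $\lambda=\sqrt n$, so that $K\le10d$. Theorem 5.2 applies once $n$ exceeds a bound depending on $d$. Smaller $n$ are absorbed by the constant. $\square$

**Remarks**

(i) The second bound is tight up to the logarithm. Every $(n+1)$-set labels a simplex, so it must contain a member of the transversal. Double counting gives $T(M,n)\ge\binom Mn/(n+1)$.

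(ii) Convexity enters the proof of Theorem 5.2 through (7), and some such restriction is necessary. The cycles of $n$-sets form a vector space of dimension $\binom{M-1}n$. A family meeting *all* non-zero cycles therefore cannot improve on (6).

## 6 Elimination with few test points

Lemma 5.1 requires a bounded polyhedron. We achieve this by passing to a column basis of $A$ and adding one constraint. The choice of the column basis costs no extra test points, because the term $e\cdot e^{-1}$ is the indicator of $e\ne0$. Below, inverse matrices are written as terms by Cramer's rule.

**Algorithm TESTSET**

**Input:** The generic system $Ax\ge b$ and, for each $1\le r\le\min(m,n)$, an $(m+1,r)$-transversal $\mathcal B_r$ on the labels $0,\dots,m$.

**Output:** An elimination set $\{t_1,\dots,t_\ell\}$, where $\ell=\max_r|\mathcal B_r|$.

**begin**

1. List the sets $J\subseteq\{1,\dots,n\}$ with $|J|\le m$ in order of decreasing size. Let $A^J$ be the submatrix with columns $J$. Put $\Delta_J:=\det((A^J)^{\mathsf T}A^J)$, with $\Delta_\emptyset:=1$, and
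$$\chi_J:=\Delta_J\Delta_J^{-1}\prod_{J'\text{ before }J}\bigl(1-\Delta_{J'}\Delta_{J'}^{-1}\bigr).$$
2. Put $E_\emptyset:=\{0\}$. **For each** $J\ne\emptyset$, with $r=|J|$, **do**
   - let $\sigma$ be the sum of the rows of $A^J$;
   - put $\omega:=1+\sum_I\bigl(\sigma\,(A^J_I)^{-1}b_I\bigr)^2$, where $I$ runs over the $r$-subsets of $\{1,\dots,m\}$;
   - extend $A^Jx\ge b$ by the constraint $-\sigma x\ge-\omega$, labelled $0$, to a system $\tilde Ax\ge\tilde b$;
   - put $E_J:=\{\tilde A_B^{-1}\tilde b_B\mid B\in\mathcal B_r\}$, with zeros in the coordinates outside $J$.
3. Write each $E_J$ as a list $t_{J,1},\dots,t_{J,\ell}$, repeating entries if necessary, and put $t_j:=\sum_J\chi_J\,t_{J,j}$.

**end**

**Correctness.** Fix real values of the parameters for which the system is feasible. Then $\chi_J=1$ for the first column basis $J$ of $A$, and all other $\chi_{J'}$ vanish. So the output evaluates to $E_J$. If $J=\emptyset$, then $A=0$ and the origin is a solution.

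Otherwise $A^Jx\ge b$ is feasible, since $A^J$ and $A$ have the same column space. As $A^J$ has full column rank, this system has a feasible basic solution $x$. We have $\sigma x\le1+(\sigma x)^2\le\omega$, so the extended system is feasible too.

The rows of $\tilde A$ sum to zero. Hence $\tilde Ax\ge0$ implies $A^Jx=0$ and so $x=0$. The extended system therefore defines a bounded set, and by Lemma 5.1 some member of $E_J$ is a solution. $\square$

**Proof of Theorem 2.1.** The lower bound is Theorem 3.3 with $\nu$ variables. The algorithm gives

$$N(m,n)\le\max_{1\le r\le\min(m,n)}T(m+1,r).\tag{8}$$

Together with (6) this proves assertion 1.

The numbers $\binom{m+1}r/(r+1)=\binom{m+2}{r+1}/(m+2)$ attain their maximum over the range of (8) at $r=\nu$. Moreover $\binom{m+1}\nu\le2\binom m\nu$. So throughout this range

$$\frac1r\binom{m+1}r\le4L.\tag{9}$$

Assertion 2 follows from (8), (9) and part 1 of Corollary 5.3.

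For assertion 3 we may assume $d\ge2$ and, by assertion 1, $\nu\ge4$. Either $\nu=n$ or $m\le2\nu+1\le\nu^2$, so $m\le\nu^d$.

If $r>\nu/2$, then $r^2\ge\nu$ and hence $m+1\le r^{4d}$. Part 2 of Corollary 5.3 and (9) give the required bound.

Let $r\le\nu/2$. Since $m\ge2\nu$, the ratio $\binom mj/\binom m{j-1}$ is at least $1$ for $j\le\nu$, and at least $5/3$ for $j\le3\nu/4$. So by (6)

$$T(m+1,r)\le\binom mr\le(3/5)^{\nu/4-1}\binom m\nu=O(L).\qquad\square$$

## 7 Comparison of two approaches to optimization

[Weispfenning 2] describes two ways of minimizing a linear function $cx$. The direct approach lists candidates for a minimum point. The other adds the constraint $cx\le y$ with a new parameter $y$ and tests feasibility. Remark (v) in section 2 of that paper reports that the second option often produces fewer test points. For fully parametric data we can now separate the two options, however cleverly the first is implemented.

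**Theorem 7.1 (Direct and sliding objective functions)** *Let $2n\le m\le n^d$, and let all entries of $A,b,c$ be parameters.*

1. *A set of test points in $A,b,c$ that contains a minimum point of $cx$ on $Ax\ge b$ whenever one exists has at least $\binom mn$ elements.*
2. *The system $Ax\ge b$, $cx\le y$ has an elimination set of size $O\bigl(\frac{\ln m}n\binom mn\bigr)$, with a constant depending only on $d$.*

**Proof.** 1. For an $n$-set $I$ consider the parameter values such that

- $A_I$ is invertible,
- $A_I^{-1}b_I$ satisfies the other constraints strictly, and
- $c$ is a combination of the rows of $A_I$ with positive coefficients.

They form a non-empty open set, on which $A_I^{-1}b_I$ is the unique minimum point. Each test point agrees with a rational map outside a proper algebraic subset, and finitely many such subsets cannot cover a non-empty open set. So one of these maps equals $A_I^{-1}b_I$. Different $I$ give different maps.

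2. Apply assertion 3 of Theorem 2.1 to $m+1\le n^{2d}$ constraints, and use $\binom{m+1}n\le2\binom mn$. $\square$

**Remarks**

(i) We make no claim about running time. The term $\omega$ is long, the transversals are not explicit, and the constants are large.

(ii) We do not know whether the logarithm in assertion 3 of Theorem 2.1 can be removed. For fixed $n$ and $m\to\infty$ our bounds differ by the factor $n+1$, and transversals cannot narrow this gap asymptotically. Indeed, by [Erdős], a family of $n$-sets of fixed positive density on sufficiently many labels contains the facets of a cross-polytope. So $T(M,n)\sim\binom Mn$ for fixed $n$.

## 8 Examples

**Example 1.** Consider $l_1\le x$, $l_2\le x$, $x\le r_1$, $x\le r_2$ with four parameters. Testing the lower bounds takes two points. With $D=r_1+r_2-l_1-l_2$, the single point

$$t=l_1+(r_1-l_1)(r_2-l_1)D^{-1}$$

suffices. For a feasible system $D\ge0$. If $D=0$, all four bounds equal $t$. If $D>0$, then

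$$t-l_i=\frac{(r_1-l_i)(r_2-l_i)}D\ge0,\qquad r_j-t=\frac{(r_j-l_1)(r_j-l_2)}D\ge0 .$$

Theorem 3.3 limits what such formulas can achieve once the leading coefficients may change sign.

**Example 2.** The list of all bases is too long already for three variables. By [Sós, Erdős & Brown] there are families of $\Omega(M^{5/2})$ triples on $M$ labels containing no triangulated $2$-sphere. Their complements are transversals. So (6) and (8) give, for large $m$,

$$\frac14\binom m3\le N(m,3)\le\binom m3-\Omega(m^{5/2}).$$

**Example 3.** For $2n$ constraints in $n$ variables, $L$ is the Catalan number $\mathrm{Cat}_n=\binom{2n}n/(n+1)$. For $n\ge2$, Theorem 2.1 reads

$$\mathrm{Cat}_n\le N(2n,n)\le O(\log n)\cdot\mathrm{Cat}_n .$$

The same bounds hold for $2n$ constraints in any larger number of variables.
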